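\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Null controllability of degenerate parabolic equations for every bounded memory kernel:\\ an integral test for moving controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a parabolic equation with memory on a bounded open subset of $\R^d$. The diffusion matrix is bounded, is $C^1$ and positive definite in the interior, and may degenerate arbitrarily at the boundary. An $L^2$ control acts in a ball whose centre follows a prescribed path. We find an integral test on the time spent by the path near each point, and this test determines a critical radius. Above that radius, the equation is null controllable for every bounded kernel $b(t,s,x)$, with no assumption of decay, structure or regularity. Below it, null controllability fails for a residual set of bounded kernels. We prove the corresponding dichotomy for kernels of size $O((T-t)^p)$. Above the critical radius for bounded kernels, the accumulated memory can be cancelled together with the state, under a regularity and finite order condition on $b(T,\cdot,\cdot)$ which holds for all analytic kernels $M(t-s)$. On an interval, a small window that serves all bounded kernels must travel a distance of order at least $\log\log(1/\ep)$ before time $T-\ep$, and we find the best constant.
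\end{abstract}

\section{Introduction}
We study the null controllability, by a control with moving support, of the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_t-\dv(a(x)\nabla y)=\int_0^t b(t,s,x)y(s,x)\,ds+1_{\omega(t)}u, & (t,x)\in Q=(0,T)\times\Omega,\\[2mm]
y(t,\cdot)\in H^1_a, & t\in(0,T),\\[1mm]
y(0,x)=y_0(x), & x\in\Omega.
\end{array}\right.
\end{equation}
The set $\Omega\subset\R^d$ is bounded and open, $\{(t,x):x\in\omega(t)\}$ is a measurable subset of $Q$, and $u\in L^2(Q)$. The space $H^1_a$, defined in Section \ref{s2}, carries the boundary conditions. On the symmetric matrix $a$ we assume throughout that
\begin{equation}\label{hypa}
a\in C^1(\Omega)\cap L^\infty(\Omega),\qquad a(x)\ \text{is positive definite for every } x\in\Omega .
\end{equation}
This includes $a(x)=x^\alpha$ on $(0,1)$ for all $\alpha\ge0$, and all the weakly, strongly and doubly degenerate problems of \cite{AF}. The system is \emph{null controllable} if every $y_0\in L^2(\Omega)$ can be driven to $y(T)=0$.

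With a fixed support, memory usually destroys null controllability. This was shown by S. Guerrero and O. Imanuvilov \cite{GI}, X. Zhou and H. Gao \cite{ZG}, and A. Halanay and L. Pandolfi \cite{HP}. The degenerate case is due to X. Zhou and M. Zhang \cite{ZZ}, and smooth kernels depending on $x$ were recently treated by D. Souza and R. Vanlaere \cite{SV}. The known positive results for general kernels $b(t,s,x)$ require
\begin{equation}\label{decay}
e^{C/(T-t)^k}\,b\in L^\infty((0,T)\times Q)
\end{equation}
with $k\geq1$ and $C$ large. They are due to Q. Tao and H. Gao \cite{TG} for the heat equation and to B. Allal and G. Fragnelli \cite{AF} for degenerate equations; see also \cite{AFS} and the survey \cite{CCEM}. Condition \eqref{decay} excludes every nonzero convolution kernel.

The other known remedy is to move the support. F. Chaves-Silva, X. Zhang and E. Zuazua \cite{CZZ}, following \cite{CRZ}, cancel both the state and the accumulated memory when $b=M(t-s)$ is a polynomial times an exponential. G. Wang, Y. Zhang and E. Zuazua \cite{WZZ} control the state for analytic $M$, under the sharp condition that each point is covered during a time bounded from below. Cancelling the memory as well, for more general $M$ and in particular for analytic $M$, is posed as a problem by Q. L\"u, X. Zhang and E. Zuazua \cite{LZZ}. The extension of \cite{CZZ} to degenerate equations is proposed at the end of \cite{AF}; see \cite{JG} for related work. The results of \cite{CZZ,WZZ} depend on the special form of the kernel.

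Here we ask which motions of the support make \eqref{decay} superfluous, so that \eqref{sys} is null controllable for \emph{every} bounded kernel. More generally, for $p\ge0$ we consider the Banach space
$$\K_p=\{b:\ (T-t)^{-p}b\in L^\infty((0,T)\times Q)\}.$$
For a measurable set $E\subset(0,T)$ of values of the remaining time $\tau=T-t$, put
\begin{equation}\label{test}
G_E(\lambda)=\int_Ee^{-2\lambda\tau}\,d\tau,\qquad I_p(E)=\int_1^\infty\frac{d\lambda}{\lambda^{2p+3}\,G_E(\lambda)}\in(0,\infty].
\end{equation}
Our main example of support is the window
\begin{equation}\label{window}
\omega(t)=\Omega\cap B(\gamma(t),r),\qquad \gamma:(0,T)\to\overline\Omega\ \text{measurable},
\end{equation}
which may touch the boundary. To the path $\gamma$ we attach the number
\begin{equation}\label{rp}
r_p=\inf\Big\{\rho>0:\ I_p\big(\{\tau:|\gamma(T-\tau)-x|<\rho\}\big)<\infty\ \text{ for all } x\in\overline\Omega\Big\},
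\end{equation}
which does not depend on $a$. We prove the following.
\begin{itemize}
\item If $r>r_p$, then \eqref{sys} is null controllable for every $b\in\K_p$. If $r<r_p$, it is null controllable only for a meagre set of $b\in\K_p$ (Theorem \ref{main}).
\item If $r>r_0$, the state and the accumulated memory $\int_0^Tb(T,s,\cdot)y(s)\,ds$ can be cancelled simultaneously, provided $b(T,\cdot,\cdot)$ satisfies a regularity and finite order condition (Theorem \ref{memtype} and Remark \ref{rem}). For these supports, this answers the questions of \cite{AF,LZZ} for all analytic $M$.
\item On an interval, there is a path with $r_0=0$ that crosses the domain about $\log_2\log(1/\ep)$ times before $T-\ep$, and this rate cannot be lowered (Proposition \ref{length}).
\item A support that avoids some ball for $t$ near $T$ fails for some $C^\infty$ kernel, however often it has swept the domain before (Proposition \ref{smooth}).
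\end{itemize}
For initial data in $H^1_a$, the positive results also allow memory in the principal part.

As in \cite{FI,TG,AF}, we begin with the nonhomogeneous system
\begin{equation}\label{nonhom}
y_t-\dv(a\nabla y)=f+1_{\omega(t)}u,\qquad y(t)\in H^1_a,\qquad y(0)=y_0.
\end{equation}
We use no Carleman estimate. The function $G_E$ is the symbol of the Gramian for controls acting on all of $\Omega$ at the times given by $E$. The condition $I_p(E)<\infty$ says that such controls can remove every source of size $(T-t)^p$. We show that a modified Gramian control is almost local in space, so that it can be confined to the window. For the converse, we use kernels that oscillate at frequency about $(T-t)^{-1/2}$, together with a category argument.

\begin{remark}
Localizing functions of an operator through the wave equation is an idea of J. Cheeger, M. Gromov and M. Taylor \cite{CGT}. The observation that memory leaves high frequencies in the final state, out of reach of a distant control, underlies \cite{GI,HP,SV,WZZ}. To our knowledge, the test \eqref{test} and both halves of the dichotomy are new.
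\end{remark}

Section \ref{s2} fixes the functional setting and Section \ref{s3} contains the spectral estimates. Systems \eqref{nonhom} and \eqref{sys} are controlled in Sections \ref{s4} and \ref{s5}. Section \ref{s6} proves the necessity of the test, and Section \ref{s7} gives consequences and open questions.

\section{Well-posedness results}\label{s2}
Let $H=L^2(\Omega)$, with norm $\|\cdot\|$. We take for $H^1_a$ any closed subspace of
$$\{y\in H\cap H^1_{loc}(\Omega):\ \sqrt a\,\nabla y\in L^2(\Omega)\},$$
with its natural norm, that contains $C_c^\infty(\Omega)$ and is stable under multiplication by Lipschitz functions on $\R^d$. Dirichlet conditions, Neumann conditions and the conditions of \cite{AF} are of this kind.

Let $A\ge0$ be the self-adjoint operator associated with the form $\int_\Omega a\nabla y\cdot\nabla z\,dx$ on $H^1_a$. We set
$$H^2_a=D(A),\qquad \|y\|_{H_a^2}=\|(1+A)y\|,\qquad \|w\|_*=\int_0^T\|w(t)\|_{H^2_a}\,dt,$$
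and $Z_T=L^2(0,T;H^2_a)\cap H^1(0,T;H)$. By the spectral theorem, for $f\in L^2(Q)$ the function $\mathcal Rf(t)=\int_0^te^{-(t-s)A}f(s)\,ds$ belongs to $Z_T$, and
\begin{equation}\label{maxreg}
\|\mathcal Rf\|_{L^2(0,t;H^2_a)}\le C\|f\|_{L^2(0,t;H)},\qquad 0<t\le T.
\end{equation}

For the positive results we use the more general memory operator
\begin{equation}\label{defB}
\B y(t)=\int_0^t\big[b(t,s,\cdot)\,y(s)-b_1(t,s,\cdot)\,Ay(s)\big]\,ds,\qquad b,b_1\in\K_p.
\end{equation}
System \eqref{sys} corresponds to $b_1=0$. We call $y_0$ \emph{admissible} if $y_0\in H^1_a$, or if $y_0\in H$ and $b_1=0$.

\begin{proposition}\label{wp}
For admissible $y_0$ and $f\in L^2(Q)$, the problem $y'+Ay=\B y+f$, $y(0)=y_0$, has a unique solution such that $y-e^{-tA}y_0\in Z_T$. The solution operator is bounded with values in $C([0,T];H)\cap L^2(0,T;H^1_a)$, and it depends continuously, in norm, on the kernels.
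\end{proposition}
\begin{proof}
The function $z=y-e^{-tA}y_0$ must solve $(I-\mathcal R\B)z=\mathcal R(f+\B e^{-\cdot A}y_0)$, and admissibility gives $\B e^{-\cdot A}y_0\in L^\infty(0,T;H)$. By \eqref{maxreg},
$$\|\mathcal R\B z\|^2_{L^2(0,t;H^2_a)}\le C\int_0^t\|z\|^2_{L^2(0,s;H^2_a)}\,ds .$$
Hence $\|(\mathcal R\B)^n\|^2\le (CT)^n/n!$ on $L^2(0,T;H^2_a)$, and the Neumann series yields all the assertions.
\end{proof}

For $0<\ep\le T$, let $\F_\ep$ be the Banach space of measurable $f:(0,T)\to H$ that vanish for $t<T-\ep$ and satisfy
$$[f]_p:=\operatorname*{ess\,sup}_{0<t<T}\,(T-t)^{-p}\|f(t)\|<\infty .$$
If $w$ vanishes for $t<T-\ep$ and $\|w\|_*<\infty$, then
\begin{equation}\label{Bbound}
\B w\in\F_\ep,\qquad [\B w]_p\le\big(\|b\|_{\K_p}+\|b_1\|_{\K_p}\big)\|w\|_* .
\end{equation}

\section{Spectral estimates}\label{s3}
Let $F,F'\subset\Omega$ be measurable, with $\dist(F,F')\ge d_0>0$, and let $\nu^2=\|a\|_\infty$. If $z(t)=e^{-tA}z_0$ and $\phi=\kappa\dist(\cdot,F)$, then
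$$\frac{d}{dt}\|e^\phi z\|^2=-2\int_\Omega a\nabla z\cdot\nabla(e^{2\phi}z)\,dx\le2\nu^2\kappa^2\|e^\phi z\|^2 .$$
Optimizing in $\kappa>0$ gives the Davies--Gaffney estimate $\|1_{F'}e^{-tA}1_F\|\le e^{-d_0^2/(4\nu^2t)}$. For a nonnegative self-adjoint operator, the validity of this estimate for all such pairs of sets is equivalent to finite speed of propagation \cite[Theorem 3.4]{CS}:
$$1_{F'}\cos(t\sqrt A)1_F=0\qquad\text{for }\nu|t|<d_0 .$$
For an even Schwartz function $g$ we have $g(\sqrt A)=\frac1{2\pi}\int\widehat g(t)\cos(t\sqrt A)\,dt$ and $|\widehat g(t)|\le|t|^{-n}\|g^{(n)}\|_{L^1}$. Therefore
\begin{equation}\label{offd}
\|1_{F'}\,g(\sqrt A)\,1_F\|\le C(n,d_0,\nu)\,\|g^{(n)}\|_{L^1(\R)},\qquad n\ge2 .
\end{equation}

Given $\Lambda\ge1$, consider the discs
$$D_\lambda=\{\zeta\in\mathbb C:\ |\zeta-\lambda|<(\lambda+\Lambda)^{3/4}\},\qquad\lambda\ge0 .$$
Let $\mathcal S(\Lambda,M)$ be the set of functions $\Phi$ that are holomorphic on their union and satisfy $|\Phi|\le(\lambda+\Lambda)^M$ on each $D_\lambda$.

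\begin{lemma}\label{local}
There is $C=C(M,d_0,\nu)$, independent of $\Lambda$, such that
$$\|1_{F'}\Phi(A)h\|\le C\|h\|$$
for all $\Phi\in\mathcal S(\Lambda,M)$ and all $h\in D(\Phi(A))$ vanishing outside $F$.
\end{lemma}
\begin{proof}
For $0<\kappa\le1/\Lambda$ let $g(\xi)=e^{-\kappa\xi^2}\Phi(\xi^2)$. On the discs we have $\operatorname{Re}\zeta\ge-\Lambda$, so $|e^{-\kappa\zeta}|\le e$. If $\xi\in\R$ and $|\xi'-\xi|\le\frac14(\xi^2+\Lambda)^{1/4}$, then $\xi'^2\in D_{\xi^2}$. Cauchy's inequalities show that $g$ is a Schwartz function and that
$$|g^{(n)}(\xi)|\le C_n(\xi^2+\Lambda)^{M-n/4}.$$
Apply \eqref{offd} with $n\ge4M+4$, and let $\kappa\to0$.
\end{proof}

From now on $\ep$ is small and, unless we say otherwise,
$$\Lambda=\ep^{-1}\log^2\ep .$$
Constants $C,c>0$ do not depend on $\ep$. On the discs $\operatorname{Re}\zeta\ge-(2\Lambda)^{3/4}$, and $\ep\Lambda^{3/4}\to0$. Thus
\begin{equation}\label{expb}
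|e^{-\rho\zeta}|\le2\qquad\text{for } 0\le\rho\le2\ep,\ \zeta\in D_\lambda .
\end{equation}

\begin{lemma}\label{nonzero}
Let $\varphi(\rho,\zeta)$ be measurable in $\rho\in(0,2\ep)$ and holomorphic in $\zeta$, with
$$0\le\varphi(\rho,\lambda)\le1,\qquad|\varphi(\rho,\zeta)-\varphi(\rho,\lambda)|\le\tfrac14\varphi(\rho,\lambda)\qquad(\lambda\ge0,\ \zeta\in D_\lambda).$$
Put $L(\zeta)=\int_0^{2\ep}\varphi(\rho,\zeta)e^{-\rho\zeta}d\rho$, and assume that $L(\lambda)\ge(\lambda+\Lambda)^{-M}$ for all $\lambda\ge0$. If $\ep\le\ep_0(M)$, then $|L(\zeta)|\ge\frac12L(\lambda)$ on $D_\lambda$.
\end{lemma}
\begin{proof}
Let $X=\lambda+\Lambda$ and $\zeta\in D_\lambda$. For $\rho\le X^{-7/8}$ we have $\rho|\zeta-\lambda|\le\Lambda^{-1/8}$. So this range of $\rho$ contributes at most $\frac13L(\lambda)$ to $|L(\zeta)-L(\lambda)|$.

The range $X^{-7/8}<\rho<2\ep$ is empty if $\lambda\le\Lambda$. If $\lambda>\Lambda$, then $\operatorname{Re}\zeta\ge X/4$, and this range contributes at most $e^{-X^{1/8}/4}\le\frac16X^{-M}$. Hence $|L(\zeta)-L(\lambda)|\le\frac12L(\lambda)$.
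\end{proof}

The integral test enters through the next lemma. We write $G_\ep=G_{E\cap(0,\ep)}$.

\begin{lemma}\label{gram}
Assume $I_p(E)<\infty$. Then
\begin{equation}\label{G1}
\lambda^{2p+2}G_E(\lambda)\to\infty\qquad\text{as }\lambda\to\infty,
\end{equation}
and, for small $\ep$,
\begin{equation}\label{G2}
G_\ep(\lambda)\ge\tfrac12G_E(\lambda+\Lambda)\ge(\lambda+\Lambda)^{-2p-2}\qquad(\lambda\ge0).
\end{equation}
Moreover, if $f\in\F_\ep$ and $\xi=\int_0^\ep e^{-\sigma A}f(T-\sigma)\,d\sigma$, then
\begin{equation}\label{G3}
\|G_\ep(A)^{-1/2}\xi\|\le C|\log\ep|^{2p+2}[f]_p .
\end{equation}
\end{lemma}
\begin{proof}
As $G_E$ decreases,
\begin{equation}\label{dyadic}
\frac{\lambda^{-2p-2}}{G_E(\lambda)}\le C\int_\lambda^{2\lambda}\frac{d\mu}{\mu^{2p+3}G_E(\mu)},
\end{equation}
and \eqref{G1} follows. For $X=\lambda+\Lambda$ we have $\ep X\ge\frac14\log^2X$, since this holds at $X=\Lambda$ and $X/\log^2X$ increases. Hence
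$$G_\ep(\lambda)\ge G_\ep(X)\ge G_E(X)-Te^{-\frac12\log^2X}.$$
Together with \eqref{G1}, this gives \eqref{G2}.

For $k\ge0$, let $\Pi_k$ be the spectral projection of $A$ on $\{2^k\Lambda\le\lambda+\Lambda<2^{k+1}\Lambda\}$. Then
$$\|\Pi_k\xi\|\le[f]_p\int_0^\ep\sigma^pe^{-(2^k-1)\Lambda\sigma}d\sigma\le C(\ep\Lambda)^{p+1}(2^{k+1}\Lambda)^{-p-1}[f]_p .$$
By \eqref{G2} and \eqref{dyadic},
$$\|G_\ep(A)^{-1/2}\xi\|^2\le\sum_{k\ge0}\frac{2\|\Pi_k\xi\|^2}{G_E(2^{k+1}\Lambda)}\le C(\ep\Lambda)^{2p+2}I_p(E)\,[f]_p^2 ,$$
which is \eqref{G3}.
\end{proof}

\section{Null controllability for system \eqref{nonhom}}\label{s4}
We work with general supports, under the following covering condition.
\begin{itemize}
\item[$(C_p)$] For every $x\in\overline\Omega$ there are a ball $U$ centred at $x$ and a measurable set $E$ with $I_p(E)<\infty$, such that $U\cap\Omega\subset\omega(T-\tau)$ for all $\tau\in E$.
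\end{itemize}
By compactness, $(C_p)$ provides a finite measurable partition $\Omega=\bigcup_iV_i$, sets $E_i$ and a number $d_0>0$ such that
\begin{equation}\label{cover}
I_p(E_i)<\infty,\qquad\dist\big(V_i,\Omega\setminus\omega(T-\tau)\big)\ge d_0\quad\text{for }\tau\in E_i .
\end{equation}
We abbreviate $1_{\omega(t)}$ to $1_\omega$.

\begin{theorem}\label{source}
Assume $(C_p)$. For every small $\ep$ there is a bounded linear map $S:\F_\ep\to L^2(Q)$ with the following properties. The control $u=Sf$ vanishes for $t<T-\ep$, and the corresponding solution $Wf$ of \eqref{nonhom} with $y_0=0$ satisfies
$$(Wf)(T)=0,\qquad\|Wf\|_*\le\ep^{1/3}[f]_p .$$
\end{theorem}
\begin{proof}
\emph{Step 1: a control acting on all of $\Omega$ at the times $E_i$.} Fix $i$, write $E=E_i$, and let $\mu=2p+3$. Define
$$\eta(\tau,\zeta)=\frac{\tau^p(\zeta+\Lambda)^{\mu p}}{1+\tau^p(\zeta+\Lambda)^{\mu p}},\qquad L(\zeta)=\int_{E\cap(0,\ep)}\eta(\tau,\zeta)e^{-2\tau\zeta}d\tau,$$
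$$\Phi(\tau,\zeta)=1_{E\cap(0,\ep)}(\tau)\,\frac{\eta(\tau,\zeta)e^{-\tau\zeta}}{L(\zeta)} .$$
For $p=0$ this is the symbol of the usual Gramian control. For $p>0$, the factor $\eta$ will make the error in Step 2 vanish like $\tau^p$.

For $\lambda\geq0$ we have $0\le\eta(\tau,\lambda)\le1$, and $\eta(\tau,\lambda)\ge\frac12$ when $\tau\ge(\lambda+\Lambda)^{-\mu}$. So, by \eqref{G2},
\begin{equation}\label{Llow}
L(\lambda)\ge\tfrac12\big(G_\ep(\lambda)-(\lambda+\Lambda)^{-\mu}\big)\ge\tfrac14G_\ep(\lambda)\ge(\lambda+\Lambda)^{-\mu}.
\end{equation}
Consequently
$$\int_0^\ep e^{-\tau\lambda}\Phi(\tau,\lambda)\,d\tau=1,\qquad\int_0^\ep\Phi(\tau,\lambda)^2d\tau\le\frac1{L(\lambda)}\le\frac4{G_\ep(\lambda)} .$$
For $f\in\F_\ep$, set
\begin{equation}\label{vi}
v_i(T-\tau)=-\int_0^\ep\Phi(\tau,A)e^{-\sigma A}\,1_{V_i}f(T-\sigma)\,d\sigma .
\end{equation}
The spectral theorem and \eqref{G3} give
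\begin{equation}\label{step1}
\mathcal R(1_{V_i}f+v_i)(T)=0,\qquad\|v_i\|_{L^2(Q)}\le C|\log\ep|^{2p+2}[f]_p .
\end{equation}

\emph{Step 2: the part of $v_i$ outside the support.} On $D_\lambda$ we have $(\zeta+\Lambda)/(\lambda+\Lambda)=1+O(\Lambda^{-1/4})$. Hence $\eta(\tau,\zeta)=\eta(\tau,\lambda)(1+O(\Lambda^{-1/4}))$, uniformly in $\tau$ and $\lambda$. In particular $|\eta(\tau,\zeta)|\le2\tau^p(\lambda+\Lambda)^{\mu p}$.

Lemma \ref{nonzero}, with $\rho=2\tau$, and \eqref{Llow} give $|L(\zeta)|\ge\frac12(\lambda+\Lambda)^{-\mu}$. In view of \eqref{expb}, the functions
$$\zeta\mapsto\tau^{-p}\Phi(\tau,\zeta)e^{-\sigma\zeta},\qquad0<\tau,\sigma<\ep,$$
belong to $\mathcal S(\Lambda,M)$ for an $M$ that depends only on $p$. Since $v_i(T-\tau)=0$ for $\tau\notin E_i$, we deduce from \eqref{cover}, \eqref{vi} and Lemma \ref{local} that
\begin{equation}\label{step2}
[(1-1_\omega)v_i]_p\le C\int_0^\ep\|f(T-\sigma)\|\,d\sigma\le C\ep[f]_p .
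\end{equation}

\emph{Step 3: absorbing the error.} Let $S_0f=\sum_iv_i$ and $Kf=(1-1_\omega)S_0f$. By \eqref{step2}, $K$ has norm at most $\frac12$ on $\F_\ep$ for small $\ep$. By \eqref{step1},
$$\mathcal R\big((I+K)f+1_\omega S_0f\big)(T)=0 .$$
Thus $S=S_0(I+K)^{-1}$ gives $(Wf)(T)=0$. Finally, $Wf$ vanishes for $t<T-\ep$, so \eqref{maxreg} and \eqref{step1} yield
$$\|Wf\|_*\le C\ep^{1/2}\|f+1_\omega Sf\|_{L^2(Q)}\le C\ep^{1/2}|\log\ep|^{2p+2}[f]_p\le\ep^{1/3}[f]_p$$
for small $\ep$.
\end{proof}

\section{Null controllability for memory system \eqref{sys}}\label{s5}
In this section $\B$ is the operator \eqref{defB}, and we consider
\begin{equation}\label{sysB}
y'+Ay=\B y+1_\omega u,\qquad y(0)=y_0 .
\end{equation}

\begin{proposition}\label{loop}
Assume $(C_p)$ and $b,b_1\in\K_p$. For every small $\ep$ and every $f\in\F_\ep$ there are $u\in L^2(Q)$ and $w\in Z_T$, vanishing for $t\le T-\ep$ and depending linearly and continuously on $f$, such that
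$$w'+Aw=\B w+f+1_\omega u,\qquad w(T)=0,\qquad\|w\|_*\le2\ep^{1/3}[f]_p .$$
\end{proposition}
\begin{proof}
By \eqref{Bbound} and Theorem \ref{source}, the operator $\B W$ has norm at most $\frac12$ on $\F_\ep$ for small $\ep$. Take $g=(I-\B W)^{-1}f$, $w=Wg$ and $u=Sg$.
\end{proof}

\begin{theorem}\label{null}
Assume $(C_p)$ and $b,b_1\in\K_p$. For every admissible $y_0$ there is $u\in L^2(Q)$ such that the solution of \eqref{sysB} satisfies $y(T)=0$. In particular, \eqref{sys} is null controllable for every $b\in\K_p$.
\end{theorem}
\begin{proof}
Let $\bar y$ be the uncontrolled solution, and let $\ep<T$ be as in Proposition \ref{loop}. Choose a smooth function $\chi(t)$ equal to $1$ on $[0,T-\ep]$ and to $0$ near $T$. Then
$$f=\B(\chi\bar y)-\chi\B\bar y-\chi'\bar y$$
belongs to $\F_\ep$. If $(w,u)$ is the pair associated with $f$, then $y=\chi\bar y+w$ solves \eqref{sysB} and vanishes at $T$.
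\end{proof}

We now show that the same condition allows us to control the accumulated memory. Consider the functional
$$\mathcal My=\int_0^Tm(s,\cdot)y(s)\,ds,\qquad m(s,x)=(T-s)^q\,m_0(s,x),\quad q\ge0,$$
where
\begin{equation}\label{hypm}
m_0\in L^\infty(Q),\qquad m_0(T,\cdot)=1,\qquad m_0\in\mathrm{Lip}\big([0,T];\mathcal L(H^2_a)\big).
\end{equation}
In the last condition, $m_0(s,\cdot)$ acts by multiplication.

\begin{theorem}\label{memtype}
Assume $(C_0)$, $b,b_1\in\K_0$ and \eqref{hypm}. For every admissible $y_0$ and every $h\in H^2_a$, there is $u\in L^2(Q)$ such that the solution of \eqref{sysB} satisfies
$$y(T)=0,\qquad\mathcal My=h .$$
\end{theorem}

\begin{remark}\label{rem}
Take $h=0$. If $b(T,s,x)=b_0(x)m(s,x)$ with $b_0$ bounded, we obtain
$$y(T)=0,\qquad\int_0^Tb(T,s,\cdot)y(s)\,ds=0,$$
which is the property sought in \cite{AF,LZZ}. It applies in particular to the following kernels.
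\begin{itemize}
\item $b=M(t-s)$, where $M\in C^{q+1}([0,T])$ vanishes at $0$ to the exact order $q\in\{0,1,2,\dots\}$. This covers every nonzero $M$ that is analytic on $[0,T]$.
\item Smooth $b(t,s,x)$ with $b(T,T,\cdot)\ne0$ on $[0,1]$, when $a=x^\alpha$, $0<\alpha<2$, and the boundary conditions are those of \cite{AF}. Smooth functions multiply $H^2_a$ in this case, because $ay_x,\,a'y\in L^2(0,1)$ and $(ay)(0)=0$ for $y\in H^2_a$.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{memtype}]
\emph{Step 1: reduction.} Every solution satisfies $\mathcal My\in H^2_a$. Indeed, $y-e^{-sA}y_0\in Z_T$, and
$$\mathcal M(e^{-\cdot A}y_0)=m(0)\int_0^Te^{-sA}y_0\,ds+\int_0^T(m(s)-m(0))e^{-sA}y_0\,ds,$$
where $\|m(s)-m(0)\|_{\mathcal L(H^2_a)}\le Cs$ and $\|e^{-sA}y_0\|_{H^2_a}\le C\|y_0\|/s$. By Theorem \ref{null} and linearity, we may therefore assume $y_0=0$.

By a Neumann series, it is enough to construct a bounded linear map $h\mapsto u$ for which
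\begin{equation}\label{half}
y(T)=0,\qquad\|\mathcal My-h\|_{H^2_a}\le\tfrac12\|h\|_{H^2_a}.
\end{equation}
In the estimates below we normalize $\|h\|_{H^2_a}=1$. Let $\ep$ be small, let $\Lambda_0=\ep^{-1/6}$, and put
$$g_i=1_{V_i}(1+A/\Lambda_0)h,\qquad h_i=(1+A/\Lambda_0)^{-1}g_i .$$
Then $h=\sum_ih_i$, $\|g_i\|\le1$ and $\|h_i\|_{H^2_a}\le\Lambda_0$. We treat each $h_i$ separately.

\emph{Step 2: a trajectory without memory.} By \eqref{G2} at $\lambda=0$, we have $|E_i\cap(0,\ep)|\ge\ep^2/\log^4\ep$. The interval $(\ep^3,\ep)$ is covered by $O(|\log\ep|)$ dyadic intervals. So there is $\delta\in[\ep^3,\ep]$, depending on $i$, such that
$$E''=E_i\cap(\delta/2,\delta)\quad\text{satisfies}\quad|E''|\ge\ep^3 .$$
By \eqref{G2} with $\delta/4$ in place of $\ep$, the set $E'=E_i\cap(0,\delta/4)$ satisfies $|E'|\ge\delta^3\ge\ep^9$. We create a state at the times $E''$ and remove it at the times $E'$. For $\tau>0$, let
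$$Y(\tau,\zeta)=\frac1{|E''|}\int_{E''\cap(\tau,\infty)}e^{-(\sigma-\tau)\zeta}d\sigma,\qquad\vartheta(\tau)=\frac{|E'\cap(0,\tau)|}{|E'|},$$
and
$$L(\zeta)=\int_0^\delta\tau^q\vartheta(\tau)Y(\tau,\zeta)\,d\tau=\int_0^\delta\varphi(\rho)e^{-\rho\zeta}d\rho,$$
where
$$\varphi(\rho)=\frac1{|E''|}\int_{E''\cap(\rho,\infty)}(\sigma-\rho)^q\vartheta(\sigma-\rho)\,d\sigma .$$
We have $0\le\varphi\le1$, and $\varphi\ge(\delta/4)^q$ on $(0,\delta/4)$. Hence
\begin{equation}\label{Lmem}
L(\lambda)\ge\frac{c\,\delta^q}{\lambda+1/\delta}\ge(\lambda+\Lambda)^{-3q-4}\qquad(\lambda\ge0).
\end{equation}
Define $w_i(T-\tau)=\vartheta(\tau)Y(\tau,A)L(A)^{-1}h_i$. This function vanishes for $t\le T-\delta$ and at $t=T$, and
\begin{equation}\label{moment}
\int_0^T(T-s)^qw_i(s)\,ds=h_i .
\end{equation}
It solves $w_i'+Aw_i=v_i$, where $v_i(T-\tau)=\Psi(\tau,A)g_i$ and
$$\Psi(\tau,\zeta)=\Big(\frac{1_{E''}(\tau)}{|E''|}-\frac{1_{E'}(\tau)}{|E'|}Y(\tau,\zeta)\Big)\frac1{L(\zeta)(1+\zeta/\Lambda_0)} .$$
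By \eqref{Lmem}, $v_i\in L^\infty(0,T;H)$. Also $v_i(T-\tau)=0$ for $\tau\notin E_i$.

\emph{Step 3: two estimates.} The discs with parameter $\Lambda_0$ lie inside those with parameter $\Lambda$, and $|1+\zeta/\Lambda_0|\ge\frac12$ on them. Moreover $\lambda+\Lambda\le(\lambda+\Lambda_0)^7$, and $1/|E'|$ and $1/|E''|$ are at most $\Lambda_0^{54}$. So Lemma \ref{nonzero}, \eqref{Lmem} and \eqref{expb} show that $\Psi(\tau,\cdot)\in\mathcal S(\Lambda_0,M)$, with $M$ depending only on $q$. Lemma \ref{local} and \eqref{cover} give
\begin{equation}\label{leak}
[(1-1_\omega)v_i]_0\le C .
\end{equation}

Next, let $\mathfrak m(\tau)=\sup_{\rho>0}\rho^{-1}|E''\cap(\tau,\tau+\rho)|\le1$. For $\lambda\ge0$ we have $0\le Y\le1$ and $\lambda Y(\tau,\lambda)\le\mathfrak m(\tau)/|E''|$. The weak type inequality for the maximal function gives
$$\int_0^\delta\mathfrak m\,d\tau\le\int_0^1\min\Big(\delta,\frac{C|E''|}{\kappa}\Big)d\kappa\le C|E''|\,|\log\ep| .$$
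Using \eqref{Lmem}, we obtain
\begin{equation}\label{wi}
\|w_i\|_*\le\Lambda_0\int_0^\delta\sup_{\lambda\ge0}\frac{Y(\tau,\lambda)}{L(\lambda)}\,d\tau\le C\delta^{-q}\ep^{-1/6}|\log\ep| .
\end{equation}

\emph{Step 4: correction.} Let $f_i=\B w_i-(1-1_\omega)v_i\in\F_\delta$. By \eqref{Bbound}, \eqref{leak} and \eqref{wi},
$$[f_i]_0\le C\delta^{-q}\ep^{-1/6}|\log\ep| .$$
Apply Proposition \ref{loop} to $f_i$, with $\delta$ in place of $\ep$, and call the resulting pair $(\tilde w_i,\tilde u_i)$. Then $y_i=w_i+\tilde w_i$ solves \eqref{sysB} with control $v_i+\tilde u_i$, and $y_i(0)=y_i(T)=0$. By \eqref{moment} and \eqref{hypm},
$$\|\mathcal My_i-h_i\|_{H^2_a}\le C\delta^{q+1}\|w_i\|_*+C\delta^q\|\tilde w_i\|_*\le C\ep^{1/6}|\log\ep| .$$
The number of indices $i$ does not depend on $\ep$. So $y=\sum_iy_i$ satisfies \eqref{half} once $\ep$ is fixed small enough.
\end{proof}

\section{Necessity of the integral test}\label{s6}
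In this section $b_1=0$. We assume that some ball is visited too rarely.
\begin{itemize}
\item[$(N_p)$] There are a ball $U\subset\Omega$ and a measurable set $E$ with $I_p(E)=\infty$, such that $U\cap\omega(T-\tau)=\emptyset$ for all $\tau\notin E$.
\end{itemize}
Let $V$ be the concentric ball of half the radius. By \eqref{hypa}, there are $\theta_0,R>0$ such that
$$2\le\theta^2a_{11}(x)\le R\qquad\text{for }x\in V,\ \theta\in[\theta_0,2\theta_0).$$
Fix $\psi\in C_c^\infty((1,R+1))$ with $0\le\psi\le1$ and $\psi=1$ on $[2,R]$. For $\lambda\ge1$, set
$$P_\lambda f=1_V\,\psi(A/\lambda)\int_0^Te^{-\tau A}f(T-\tau)\,d\tau .$$
Since $\|\psi(A/\lambda)e^{-\tau A}\|\le e^{-\lambda\tau}$, we have
\begin{equation}\label{Pb}
\lambda^{p+1}\|P_\lambda f\|\le\Gamma(p+1)[f]_p .
\end{equation}
Call $f\in L^2(Q)$ \emph{removable} if the solution of \eqref{nonhom} vanishes at $T$ for some $y_0\in H$ and some $u\in L^2(Q)$. Removable sources form a vector space.

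\begin{lemma}\label{remov}
Assume $(N_p)$. If $f$ is removable with data $(y_0,u)$, then, for every $N$,
\begin{equation}\label{P1}
\|P_\lambda f\|\le G_E(\lambda)^{1/2}\|\psi(A/\lambda)(1_\omega u)\|_{L^2(Q)}+C_N\lambda^{-N}\big(\|y_0\|+\|u\|_{L^2(Q)}\big).
\end{equation}
Moreover,
\begin{equation}\label{P2}
\liminf_{k\to\infty}4^{k(p+1)}\|P_{4^k}f\|=0 .
\end{equation}
\end{lemma}
\begin{proof}
We have $P_\lambda f=-1_V\psi(A/\lambda)e^{-TA}y_0-P_\lambda(1_\omega u)$. The first term has norm at most $e^{-\lambda T}\|y_0\|$. In the second, the Cauchy--Schwarz inequality bounds the integral over $E$ by the first term on the right of \eqref{P1}.

For $\tau\notin E$ the control vanishes on $U$. The function $g(\xi)=\psi(\xi^2/\lambda)e^{-\tau\xi^2}$ satisfies $\|g^{(n)}\|_{L^1}\le C_n\lambda^{(1-n)/2}$, uniformly in $\tau\geq 0$. So \eqref{offd} bounds the rest of the integral, and \eqref{P1} follows.

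The numbers $\alpha_k=\|\psi(A/4^k)(1_\omega u)\|_{L^2(Q)}$ are square summable, because the supports of the functions $\psi(\cdot/4^k)$ have bounded overlap. If \eqref{P2} failed, \eqref{P1} would give $4^{-k(2p+2)}\le C\alpha_k^2G_E(4^k)$ for all large $k$. Then $|E|>0$ and
$$\int_{4^{k-1}}^{4^k}\frac{d\lambda}{\lambda^{2p+3}G_E(\lambda)}\le C\,\frac{4^{-k(2p+2)}}{G_E(4^k)}\le C\alpha_k^2 .$$
This contradicts $I_p(E)=\infty$.
\end{proof}

\begin{lemma}\label{osc}
Let $g\in H$, $\kappa>0$ and $\Psi\in C_c([0,\infty))$. Then, as $\lambda\to\infty$,
$$\big\|\big(\Psi(A/\lambda)-\Psi(\kappa^2a_{11})\big)\big(g\cos(\kappa\sqrt\lambda\,x_1)\big)\big\|\to0 .$$
\end{lemma}
\begin{proof}
Let $A_\lambda=\lambda^{-1}e^{\mp i\kappa\sqrt\lambda x_1}Ae^{\pm i\kappa\sqrt\lambda x_1}$, and let $A_\infty$ be multiplication by $\kappa^2a_{11}$. These operators are self-adjoint and nonnegative. For $\phi\in C_c^\infty(\Omega)$, \eqref{hypa} gives $A_\lambda\phi\to A_\infty\phi$. Hence
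$$\big((1+A_\lambda)^{-1}-(1+A_\infty)^{-1}\big)(1+A_\infty)\phi=(1+A_\lambda)^{-1}(A_\infty-A_\lambda)\phi\to0 .$$
The functions $(1+A_\infty)\phi$ are dense, so the resolvents converge strongly. By the Stone--Weierstrass theorem, $\Psi(A_\lambda)\to\Psi(A_\infty)$ strongly. Combining the two signs proves the lemma.
\end{proof}

A nonremovable source does not by itself give a bad kernel, since the control can alter the past on which the memory acts. We overcome this by comparing uncountably many kernels.

\begin{theorem}\label{generic}
Assume $(N_p)$. There is a residual set of kernels $b\in\K_p$ for which every solution of \eqref{sys} with $y(T)=0$ vanishes on $[0,T]\times V$. For these kernels, no $y_0$ with $y_0|_V\ne0$ can be driven to zero.
\end{theorem}
\begin{proof}
For a rational $t_*\in(0,T)$ and an integer $N\geq 1$, let $\mathcal C(t_*,N)$ be the set of $b\in\K_p$ for which \eqref{sys} has a solution with
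$$\|y_0\|\le N,\qquad\|u\|_{L^2(Q)}\le N,\qquad y(T)=0,\qquad\Big\|\int_0^{t_*}y(s)\,ds\Big\|_{L^2(V)}\ge\frac1N .$$
A kernel that lies in none of these countably many sets has the stated property. We show that each of them is closed and has empty interior.

\emph{Step 1: closedness.} Let $b_n\to b$ with $b_n\in\mathcal C(t_*,N)$. Along a subsequence, the corresponding data converge weakly to some $(y_0,u)$. By Proposition \ref{wp}, the solutions $y_n$ converge weakly in $L^2(0,T;H^1_a)$ to the solution $y$ associated with $(b,y_0,u)$, and $y_n(T)\rightharpoonup y(T)$. By Rellich's theorem, $\int_0^{t_*}y_n\,ds\to\int_0^{t_*}y\,ds$ in $L^2(V)$. So $b\in\mathcal C(t_*,N)$.

\emph{Step 2: oscillating sources.} Fix $k_0$ with $4^{1-k_0}<T-t_*$. For $\theta\in[\theta_0,2\theta_0)$, put
$$\beta_\theta(t,x)=(T-t)^p\,1_V(x)\sum_{k\ge k_0}1_{(4^{-k},4^{1-k})}(T-t)\cos(2^k\theta x_1).$$
We claim that there is $c_0>0$ such that, for $\theta\ne\theta'$ and $g\in H$ vanishing outside $V$,
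\begin{equation}\label{sep}
\liminf_{k\to\infty}4^{k(p+1)}\big\|P_{4^k}\big((\beta_\theta-\beta_{\theta'})g\big)\big\|\ge c_0\|g\| .
\end{equation}
For $j\in\mathbb Z$, let $\Psi_j(\mu)=\psi(\mu)\int_{4^{-j}}^{4^{1-j}}\sigma^pe^{-\sigma\mu}d\sigma$. Then $\sum_j\|\Psi_j\|_\infty\le\Gamma(p+1)$. For any $\theta''\in[\theta_0,2\theta_0)$, the substitution $\sigma=4^k\tau$ gives
$$4^{k(p+1)}P_{4^k}(\beta_{\theta''}g)=1_V\sum_{j\ge k_0-k}\Psi_j(A/4^k)\big(g\cos(2^{k+j}\theta''x_1)\big).$$
Take the scalar product with $g\cos(2^k\theta x_1)$. By Lemma \ref{osc}, the term of index $j$ equals
$$\int_V\Psi_j(4^j\theta''^2a_{11})\,g^2\cos(2^{k+j}\theta''x_1)\cos(2^k\theta x_1)\,dx+o(1).$$
By the Riemann--Lebesgue lemma, this tends to $0$ unless $2^j\theta''=\theta$, that is, unless $j=0$ and $\theta''=\theta$. In that case it tends to $\frac12\int_V\Psi_0(\theta^2a_{11})g^2dx$. Dominated convergence in $j$ gives \eqref{sep}, with $c_0=\frac12\min_{[2,R]}\Psi_0$.

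\emph{Step 3: empty interior.} Suppose that $\mathcal C(t_*,N)$ contains the closed ball of centre $b_*$ and radius $\eta>0$. It then contains all the kernels
$$b_\theta(t,s,x)=b_*(t,s,x)+\eta\,\beta_\theta(t,x)1_{(0,t_*)}(s).$$
Let $\B_\theta$ be the memory operator of $b_\theta$, and let $y_\theta$ be a solution as in the definition of $\mathcal C(t_*,N)$. Put $g_\theta=1_V\int_0^{t_*}y_\theta\,ds$. Each source $\B_\theta y_\theta$ is removable, and therefore so is
$$\B_\theta y_\theta-\B_{\theta'}y_{\theta'}=\eta(\beta_\theta-\beta_{\theta'})g_\theta+\B_{\theta'}(y_\theta-y_{\theta'}).$$
From \eqref{P2}, \eqref{sep} and \eqref{Pb} we obtain, for all $\theta\ne\theta'$,
$$\frac{c_0\eta}N\le\Gamma(p+1)\big(\|b_*\|_{\K_p}+\eta\big)\|y_\theta-y_{\theta'}\|_{L^1(0,T;H)} .$$
So the $y_\theta$ form an uncountable, uniformly separated family in $L^1(0,T;H)$. This is impossible, because that space is separable.
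\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{hypa}, and let $p\ge0$. Let $\omega(t)$ be the window \eqref{window}, and let $r_p$ be given by \eqref{rp}.
\begin{enumerate}
\item[(i)] If $r>r_p$, then $(C_p)$ holds, and \eqref{sys} is null controllable for every $b\in\K_p$.
\item[(ii)] If $r<r_p$, then $(N_p)$ holds, and the kernels for which \eqref{sys} is null controllable form a meagre subset of $\K_p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $E_{x,\rho}=\{\tau:|\gamma(T-\tau)-x|<\rho\}$. Note that $I_p(E_{x,\rho})$ is nonincreasing in $\rho$.

If $r_p<\rho<r$, then $I_p(E_{x,\rho})<\infty$ for every $x\in\overline\Omega$. For $\tau\in E_{x,\rho}$, the window contains $\Omega\cap B(x,r-\rho)$. So $(C_p)$ holds, and Theorem \ref{null} applies.

If $r<\rho<r_p$, then $I_p(E_{x,\rho})=\infty$ for some $x\in\overline\Omega$. For $\tau\notin E_{x,\rho}$, the window misses $B(x,\rho-r)$, which contains a ball $U\subset\Omega$. So $(N_p)$ holds, and Theorem \ref{generic} applies.
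\end{proof}

\section{Comments}\label{s7}
\subsection{How far the control must travel}
The test shows exactly how much motion is saved by polynomial decay of the kernel. Let $\Omega=(0,1)$, let $\omega(t)$ be the window \eqref{window}, and let $\ell(\ep)$ be the total variation of $\gamma$ on $(0,T-\ep]$.

\begin{proposition}\label{length}
Let $p\ge0$ and $0<r<\frac12$. If \eqref{sys} is null controllable for every $b\in\K_p$, then
$$\liminf_{\ep\to0}\frac{\ell(\ep)}{\log\log(1/\ep)}\ge\frac{1-2r}{\log(2p+2)} .$$
The constant is optimal. For every $r'\in[0,\frac12)$ there is a continuous path on $[0,T)$ with $r_p\le r'$, for which the quotient tends to $(1-2r')/\log(2p+2)$.
\end{proposition}
\begin{proof}
Let $\eta>0$ be small, and let $E=\{\tau:\gamma(T-\tau)<r+\eta\}$. Theorem \ref{generic}, with $U=(0,\eta)$, shows that $I_p(E)<\infty$. Fix $\kappa>2p+2$. If $E$ misses $(\tau^\kappa,\tau)$ and $\lambda=\tau^{-\kappa/(2p+2)}$, then
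$$\lambda^{2p+2}G_E(\lambda)\le1+T\lambda^{2p+2}e^{-2\lambda\tau}.$$
Since $\lambda\tau$ is a positive power of $\lambda$, this contradicts \eqref{G1} for small $\tau$. The same argument applies at the other endpoint.

Thus, for small $\tau$, the path has variation at least $1-2r-2\eta$ while $T-t\in(\tau^\kappa,\tau)$. There are $\log\log(1/\ep)/\log\kappa+O(1)$ disjoint intervals of this type before $T-\ep$. Letting $\eta\to0$ and $\kappa\to2p+2$ gives the lower bound.

For the second statement, let $\kappa=2p+2$ and $\tau_k=T\exp(-\kappa^k-k)$, $k\ge1$. Let $\gamma$ cross $[r',1-r']$ at constant speed while $T-t\in(\tau_k,2\tau_k)$, in alternating directions, and let it rest at all other times. This path has the stated length.

For $x\in[0,1]$ and $\rho>r'$, the set $E=E_{x,\rho}$ occupies a fixed positive fraction of each interval $(\tau_k,2\tau_k)$. Hence $G_E(\lambda)\ge c\tau_{k+1}$ for $\lambda\le1/\tau_{k+1}$, and
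$$\int_{1/\tau_k}^{1/\tau_{k+1}}\frac{d\lambda}{\lambda^{2p+3}G_E(\lambda)}\le C\frac{\tau_k^\kappa}{\tau_{k+1}}\le Ce^{-k}.$$
So $I_p(E)<\infty$, and $r_p\le r'$.
\end{proof}

For $p=0$, $r'=0$ and $T=1$, this single path serves every radius, every coefficient satisfying \eqref{hypa} and every bounded kernel. It crosses the interval seven times before $t=1-10^{-100}$.

\subsection{Smooth kernels}
One sweep is enough to control the state for analytic convolution kernels \cite{WZZ}. The next result shows that this does not extend to $C^\infty$ kernels depending on $x$. It applies whenever the support avoids a ball for $t$ near $T$, since $G_E$ can then be taken exponentially decaying.

\begin{proposition}\label{smooth}
Assume that $(N_p)$ holds for all $p$, with the same $U$ and $E$. Then there is a $C^\infty$ kernel $b$, vanishing to infinite order at $t=T$, for which every solution of \eqref{sys} with $y(T)=0$ vanishes on $[0,T]\times V$.
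\end{proposition}
\begin{proof}
The assumption implies $\liminf_{\lambda\to\infty}\lambda^MG_E(\lambda)=0$ for every $M$. By \eqref{P1}, we can choose numbers $\lambda_j>\max(2,2/T)$, $j\ge1$, such that $\lambda_{j+1}\ge\lambda_j^2$, $e^{-\sqrt{\lambda_j}}\le\lambda_j^{-2j}$ and
$$\|P_{\lambda_j}f\|\le\lambda_j^{-2j}\big(\|y_0\|+\|u\|_{L^2(Q)}\big)$$
for every removable $f$ with data $(y_0,u)$.

Let $\phi\in C_c^\infty((1,2))$ be nonnegative and nonzero. Let $\chi\in C^\infty(\R^d)$ be positive on $V$ and zero elsewhere. Let the integers $0\le n_j\le j$ take each nonnegative value infinitely often. Put
$$b(t,s,x)=\sum_{j\ge1}\lambda_j^{-j}\,\phi(\lambda_j(T-t))\,(s/T)^{n_j}\,\chi(x)\cos(\theta_0\sqrt{\lambda_j}\,x_1).$$
The series converges with all its derivatives, and its sum is flat at $t=T$.

Suppose $y(T)=0$, and write $\B y=\sum_jf_j$ according to this series. The terms with $i<j$ are supported in $T-t\ge\lambda_j^{-1/2}$. Those with $i>j$ have total norm $O(\lambda_{j+1}^{-j})$ in $L^1(0,T;H)$. Hence $\|P_{\lambda_j}\sum_{i\ne j}f_i\|=O(\lambda_j^{-2j})$. As $\B y$ is removable, it follows that $\lambda_j^{j+1}P_{\lambda_j}f_j\to0$.

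Fix $n$, and put $g=\chi\int_0^T(s/T)^ny(s)\,ds$ and $\Psi(\mu)=\psi(\mu)\int\phi(\sigma)e^{-\sigma\mu}d\sigma$. For the indices with $n_j=n$,
$$\lambda_j^{j+1}P_{\lambda_j}f_j=1_V\Psi(A/\lambda_j)\big(g\cos(\theta_0\sqrt{\lambda_j}\,x_1)\big)+O(1/\lambda_j).$$
By Lemma \ref{osc}, the squared norm of the right-hand side tends to $\frac12\int_V\Psi(\theta_0^2a_{11})^2g^2dx$. Thus $g=0$. All time moments of $y$ therefore vanish on $V$, and so does $y$.
\end{proof}

\noindent{\bf Final comments.}
We have not decided the critical case $r=r_p$. Nor have we found the test for decay rates between the powers $(T-t)^p$ and the exponentials in \eqref{decay}. Theorem \ref{memtype} cancels the state and one memory functional at time $T$. For a general kernel, this does not keep the system at rest afterwards, which is the stronger property studied in \cite{IP}. Finally, our negative results concern classes of kernels, and a particular kernel may need less motion. In particular, we do not settle the problem of \cite{LZZ} for supports transported by a flow that is smooth up to time $T$.

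\end{document}
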